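\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,indentfirst,hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textbf{\alph*.}}

\title{\Large Distributional treatment effect with an omitted rank-similar factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent factor methods point identify the distribution of treatment effect by assuming that the potential outcomes are independent given a latent type recovered from proxies. A second factor, on which the proxies do not load, would leave no trace in the data. I ask how far it can move the answer. I assume finitely many types, and that the two within-type outcome ranks are i.i.d.\ given the type and the omitted factor. The dimension and distribution of that factor are unrestricted. I derive the sharp bounds on the distribution of treatment effect. For finitely supported outcomes, a linear program of polynomial size computes them to any given accuracy. If all type-specific quantile treatment effects are positive, the true share of winners exceeds one half by at least half as much as the share computed under conditional independence does. The constant improves to $J/(2J-1)$ if the omitted factor takes at most $J$ values, and both constants are optimal. With one type and a location shift of a log-concave density, two explicit integrals bracket the sharp bound. They coincide for exponential outcomes and agree to within $10^{-8}$ for normal outcomes shifted by at most one standard deviation.
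\end{abstract}

\noindent\textbf{Keywords}: distributional treatment effect, omitted factor, rank similarity, partial identification, Motzkin--Straus theorem.

\section{Introduction}

An experiment reveals the distributions of the potential outcomes $Y(1)$ and $Y(0)$, but not how they are paired. The share of winners $\Pr\{Y(1)>Y(0)\}$ depends on the pairing, and so does the rest of the distribution of $\Delta=Y(1)-Y(0)$. \citet{Shin}, following \citet{CHH}, determines the pairing by assuming that $Y(1)$ and $Y(0)$ are independent given a latent type $U$, and recovers the distributions given $U$ from two proxies.

In this strategy $U$ has two jobs. It must explain the dependence between the outcome and the proxies, which the data can check. It must also explain all the dependence between $Y(1)$ and $Y(0)$, which the data cannot check. In Shin's application, the outcome is medical spending in one year and the proxies are spending before and after that year. A passing illness in the outcome year raises both potential outcomes and need not touch either proxy. No specification test can detect it.

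This paper asks how much of the estimated distribution survives such an omitted factor. Consider the model
\begin{equation}\label{eq:simple}
Y(d)=\mu^d(U)+\sigma^d(U)\,(S+\varepsilon^d),\qquad d=0,1,
\end{equation}
where $\sigma^d>0$ and $\varepsilon^1,\varepsilon^0$ are i.i.d.\ given $(U,S)$. The factor $S$ is omitted. The potential outcomes are independent given $(U,S)$, and $S$ acts on their within-type ranks in the same way. I keep these two properties and discard the functional form. They are satisfied both by Shin's model and by rank invariance within types.

The main findings are the sharp identified set (Theorem \ref{thm:sharp}) and a bound on the damage that $S$ can do (Theorem \ref{thm:half}). Let $\theta^+$ be the true share of winners and $\theta^+_\circ$ the share implied by conditional independence given $U$. If all type-specific quantile treatment effects (QTE) are positive, then
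\begin{equation}\label{eq:headline}
\theta^+-\tfrac12\;\ge\;\tfrac12\left(\theta^+_\circ-\tfrac12\right).
\end{equation}
Thus a value of $70\%$ under conditional independence guarantees $60\%$, however rich $S$ is. For small, smooth effects in a single type, \eqref{eq:headline} is the sharp bound to first order (Theorem \ref{thm:small}). Location shifts of log-concave densities admit a finer formula (Theorem \ref{thm:shift}). For finitely supported outcomes, the sharp bound is computed by a network flow problem with linear side constraints (Theorem \ref{thm:lp}). All results also apply to an experiment without proxies, where $U$ is constant. There $\theta^+_\circ$ is the Mann--Whitney parameter, whose relation to the share of winners is studied by \citet{Fay}.

This paper contributes to the literature on the distribution of treatment effect. \citet{Makarov} and \citet{FP} give the bounds for an unrestricted pairing. Later work restricts its support \citep{Kim,CW} or imposes stochastic increasingness \citep{FL21}, while \citet{HSC} and \citet{Liang} consider assumptions that select a single pairing. The closest work is \citet{FL15}, who use exchangeable ranks; see also \citet{DFS} on copulas under which stochastic dominance bounds the share of winners. Conditionally i.i.d.\ ranks are exchangeable. The first term in my bounds uses only this property, and I claim no novelty for it. The second term, including the right side of \eqref{eq:headline}, comes from conditional independence and is not available under exchangeability. To my knowledge, sharp bounds for conditionally i.i.d.\ ranks have not been derived before.

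The proofs draw on extremal combinatorics. I use the mass-shifting argument of \citet{MS} and the inverse-degree weights of \citet{Caro} and \citet{Wei}. Lemma \ref{lem:cs} belongs to the family of comparison inequalities in \citet{AY}, \citet{SW} and \citet{LM}. Optimizing over an unrestricted latent variable is a convexification problem, as in \citet{KG}.

Section \ref{sec:model} presents the model and Section \ref{sec:id} the bounds. Section \ref{sec:imp} treats computation and inference, and Section \ref{sec:num} compares the bounds with existing ones. Proofs are in the Appendix.

\section{Model}\label{sec:model}

The data are a random sample of $(Y,D,X,Z)$, where $D\in\{0,1\}$ is the treatment, $Y=Y(D)$ is the real-valued outcome, and $X,Z$ are proxies. The type $U$ takes values $k=1,\dots,K$ with probabilities $p_k>0$. Let $F_{d,k}$ be the distribution function of $Y(d)$ given $U=k$, and let $Q_{d,k}(r)=\inf\{y:F_{d,k}(y)\ge r\}$.

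\begin{assumption}\label{ass:proxy} (identified types)
\begin{enumerate}
\item $(Y(1),Y(0),X)\indep(D,Z)\mid U$ and $(Y(1),Y(0))\indep X\mid U$.
\item Either $U$ is observed and $0<\Pr\{D=1\mid U\}<1$, or the following holds for $d=0,1$. The distributions $F_{d,1},\dots,F_{d,K}$ are distinct, and for some finite partitions $\{\mathcal X^i\}$ and $\{\mathcal Z^j\}$ the matrices $\big(\Pr\{X\in\mathcal X^i\mid U=k\}\big)_{i,k}$ and $\big(\Pr\{U=k\mid D=d,Z\in\mathcal Z^j\}\big)_{k,j}$ have rank $K$.
\end{enumerate}
\end{assumption}

With latent $U$, this is Assumptions 1--3 of \citet{Shin} without the condition $Y(1)\indep Y(0)\mid U$. It identifies $\{(p_k,F_{1,k},F_{0,k})\}_{k}$ up to a relabeling of types. This follows from \citet{Hu}, applied to each treatment arm as in the proof of Shin's Theorem 1; that step does not involve the pairing. Conversely, Assumption \ref{ass:proxy}.a gives
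\begin{equation}\label{eq:obs}
\begin{split}
&\Pr\{Y\le y,\,D=d,\,X\in\mathcal X,\,Z\in\mathcal Z\mid U=k\}\\
&\qquad=F_{d,k}(y)\Pr\{X\in\mathcal X\mid U=k\}\Pr\{D=d,Z\in\mathcal Z\mid U=k\},
\end{split}
\end{equation}
so the data say nothing about the pairing within a type. The next assumption restricts it.

\begin{assumption}\label{ass:iid} (omitted rank-similar factor)
There are ranks $R(1),R(0)$, each uniform on $(0,1)$ given $U$, such that $Y(d)=Q_{d,U}(R(d))$. There is a random element $S$ of a standard Borel space such that $R(1)$ and $R(0)$ are independent and identically distributed given $(U,S)$.
\end{assumption}

The ``identically distributed'' part is the rank similarity idea of \citet{CH}, applied to the omitted factor. Some restriction of this kind is needed: any pair is independent given $S=(R(1),R(0))$. Assumption \ref{ass:iid} places no restriction on how the type $U$ affects the two outcomes.

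\begin{example}
A constant $S$ gives the conditional independence model of \citet{Shin}. The choice $S=R(1)=R(0)$ gives rank invariance within types.
\end{example}

\begin{example}
Let $Y(d)=q_d\big(U,\,v(U,S,\varepsilon^d)\big)$, where $q_d$ is strictly increasing in its second argument and $\varepsilon^1,\varepsilon^0$ are i.i.d.\ given $(U,S)$. Assumption \ref{ass:iid} holds, with ties in ranks broken by independent uniform draws. Model \eqref{eq:simple} is a special case.
\end{example}

\subsection{Distributional treatment effect parameters}

Fix $\delta\in\mathbb R$. The parameters of interest are
\[
\theta^+=\Pr\{\Delta>\delta\},\qquad \theta^-=\Pr\{\Delta\le\delta\}=1-\theta^+ .
\]
Let $\theta^\pm_\circ$ be their values when $Y(1)\indep Y(0)\mid U$. By \eqref{eq:obs}, an estimator that is consistent in Shin's model converges to $\theta_\circ^\pm$ whether or not a factor is omitted.

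Split the ranks of type $k$ according to the QTE:
\[
G_k^+=\{r\in(0,1):Q_{1,k}(r)-Q_{0,k}(r)>\delta\},\qquad G_k^-=(0,1)\setminus G_k^+ .
\]
Their Lebesgue measures $\gamma_k^\pm$ are the type-$k$ values of $\theta^\pm$ under rank invariance. Define $g_k(r)=F_{1,k}(Q_{0,k}(r)+\delta)$, so that $\Delta\le\delta$ if and only if $R(1)\le g_U(R(0))$. Let
\[
A_k^+=\int_0^1(r-g_k(r))_+\,dr,\qquad A_k^-=\int_0^1(g_k(r)-r)_+\,dr .
\]
Then
\begin{equation}\label{eq:circ}
\theta_\circ^\pm=\tfrac12+\sum_{k}p_k\big(A_k^\pm-A_k^\mp\big).
\end{equation}

\section{Identification}\label{sec:id}

\subsection{Sharp bounds}

Under Assumption \ref{ass:iid}, a pair of ranks is equally likely to be assigned to the two treatment states in either order. If the unit gains in one order and loses in the other, the pair contributes one half. What matters is therefore the set of pairs for which the order is irrelevant. For $r\le r'$, define
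\begin{align*}
r\sim_k^+ r'&\iff Q_{1,k}(r)-Q_{0,k}(r')>\delta,\\
r\sim_k^- r'&\iff Q_{1,k}(r')-Q_{0,k}(r)\le\delta,
\end{align*}
and extend both relations by symmetry. The relation $\sim_k^\pm$ is contained in $G_k^\pm\times G_k^\pm$ and has planar Lebesgue measure $2A_k^\pm$.

Call a symmetric, reflexive Borel relation $\sim$ on $G\subset\mathbb R$ a \emph{proximity relation} if $r\sim r'$ implies $s\sim s'$ for all $s,s'\in G\cap[r,r']$. Because quantile functions are nondecreasing, $\sim_k^\pm$ is a proximity relation on $G_k^\pm$. For probability measures $P,P'$ on $G$, write
\[
c(P,P')=(P\otimes P')\{(r,r'):r\sim r'\}.
\]
For a probability measure $\mu$ on $G$, let
\begin{equation}\label{eq:V}
V(\mu,\sim)=\inf\big\{\E\,c(P,P):\ P\text{ is a random probability measure with }\E P=\mu\big\}.
\end{equation}
This is the least probability with which two conditionally i.i.d.\ draws with marginal $\mu$ can be related. Let $V_k^\pm$ be its value for $\sim_k^\pm$ and the uniform distribution on $G_k^\pm$. Throughout, a summand with $\gamma_k^\pm=0$ is read as zero.

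\begin{theorem}\label{thm:sharp}
Under Assumptions \ref{ass:proxy}--\ref{ass:iid}, the identified set for $\theta^+$ is an interval with endpoints $L^+$ and $1-L^-$, where
\[
L^\pm=\sum_{k=1}^K p_k\,\frac{\gamma_k^\pm}{2}\big(1+V_k^\pm\big).
\]
In particular, its length is at most $1/2$.
\end{theorem}

\begin{proof} See Appendix \ref{app:sharp}. \end{proof}

The worst case for $\theta^+$ has a simple form. Units whose ranks lie in $G_k^-$ keep their ranks, and none of them gains more than $\delta$. Units in $G_k^+$ are mixed only among themselves, in a way that keeps their two ranks as far apart as conditional independence allows. It remains to determine $V$.

\subsection{The cost of omitting a factor}

The form $c$ is generally not positive semidefinite, so conditioning on $S$ can make two draws \emph{less} likely to be close than two independent draws. The next lemma limits this effect.

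\begin{lemma}\label{lem:cs}
For any proximity relation and any probability measures $P,P'$,
\[
c(P,P')\le2\sqrt{c(P,P)\,c(P',P')}.
\]
\end{lemma}

\begin{proof} See Appendix \ref{app:cs}. \end{proof}

When $r\sim r'$ means $|r-r'|\le h$ and $P'$ is the mirror image of $P$, Lemma \ref{lem:cs} reduces to the factor-two comparison of sums and differences of i.i.d.\ variables in \citet{SW}.

\begin{theorem}\label{thm:half}
Let Assumptions \ref{ass:proxy}--\ref{ass:iid} hold. Set $\beta=J/(2J-1)$ if $S$ takes at most $J$ values given each type, and $\beta=1/2$ if $S$ is unrestricted.
\begin{enumerate}
\item For either sign,
\[
\theta^\pm\ge\sum_{k=1}^Kp_k\left(\frac{\gamma_k^\pm}{2}+\beta\,\frac{A_k^\pm}{\gamma_k^\pm}\right).
\]
\item If $\gamma_k^+=1$ for all $k$, then $\theta^+-\frac12\ge\beta\big(\theta_\circ^+-\frac12\big)$. The same holds with $-$ in place of $+$.
\item If every type-specific QTE lies in $(\delta_1,\delta_2]$, then $\Pr\{\delta_1<\Delta\le\delta_2\}$ is at least $\beta$ times its value under $Y(1)\indep Y(0)\mid U$.
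\item For each $J$, and for unrestricted $S$, the constant $\beta$ in part b cannot be increased. This is so even in model \eqref{eq:simple} with $K=1$.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix \ref{app:half}. \end{proof}

A single omitted binary trait can thus remove up to a third of the estimated margin over one half. No factor satisfying Assumption \ref{ass:iid} can remove more than half of it.

\medskip
\noindent\textit{Remark 1.} Let $M_k=\sup_r(r-g_k(r))_+$, the Makarov lower bound on $\Pr\{\Delta>\delta\mid U=k\}$. Any two points of $(g_k(r),r]$ are related by $\sim_k^+$, so Jensen's inequality gives $V_k^+\ge(M_k/\gamma_k^+)^2$. The type-$k$ term of $L^+$ is therefore at least $\gamma_k^+/2+M_k^2/(2\gamma_k^+)\ge M_k$. This complements part a when effects are large.

\medskip
\noindent\textit{Remark 2.} The bounds are stable under departures from rank similarity. Suppose that the ranks are independent given $(U,S)$, with conditional distribution functions $H_1,H_0$ such that $\E\sup_r|H_1(r)-H_0(r)|\le\eta$. Replacing $H_1$ by $H_0$ in $\theta^-=\E\int H_1(g_U(r))\,dH_0(r)$ changes it by at most $\eta$ and restores Assumption \ref{ass:iid}. Hence $\theta^\pm\ge L^\pm-\eta$.

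\subsection{Small effects and location shifts}

In this subsection $K=1$ and I drop the index $k$. With several types, the results apply to each type's term in $L^+$. The first result shows that the factor $1/2$ is not driven by unusual marginals.

\begin{theorem}\label{thm:small}
Consider marginals indexed by $\eta\downarrow0$ with $g_\eta(r)<r$ on $(0,1)$ and $g_\eta(r)=r-\eta\psi(r)+o(\eta)$ uniformly in $r$, where $\psi$ is continuous on $[0,1]$. Then
\[
\theta_\circ^+=\tfrac12+\eta\int_0^1\psi+o(\eta),\qquad L^+=\tfrac12+\frac\eta2\int_0^1\psi+o(\eta).
\]
The expansion of $L^+$ is unchanged if $S$ is required to be a scalar in which the ranks are stochastically increasing.
\end{theorem}

\begin{proof} See Appendix \ref{app:small}. \end{proof}

The last sentence says that treating the omitted factor as a second latent rank brings no first-order gain. The next result does not require small effects.

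\begin{theorem}\label{thm:shift}
Let $Y(0)$ have a log-concave density $f$, let $Y(1)$ be distributed as $Y(0)+\tau$, and let $h=\tau-\delta>0$. Put $b_1(u)=\sum_{j\in\mathbb Z}f(u+jh)$ and $b_2(u)=\sum_{j\in\mathbb Z}f(u+jh)^2$. Then $L^+=(1+V^+)/2$ and, with $0/0=0$,
\begin{equation}\label{eq:bracket}
\left(\int_0^h\sqrt{b_2(u)}\,du\right)^2\le V^+\le\int_0^h\frac{b_2(u)}{b_1(u)}\,du .
\end{equation}
In particular:
\begin{enumerate}
\item if $f$ is standard exponential, $L^+=1/(1+e^{-h})$;
\item if $f$ is uniform on $(0,1)$ and $1/h$ is an integer, $L^+=(1+h)/2$;
\item if $f$ is standard normal and $h\le1$, the two sides of \eqref{eq:bracket} differ by less than $10^{-8}$, and $\big|L^+-\frac12-\frac{h}{4\sqrt\pi}\big|<10^{-8}$.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix \ref{app:shift}. \end{proof}

The upper bound in \eqref{eq:bracket} is attained by the factor $S=Y(0)\bmod h$.

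\section{Implementation}\label{sec:imp}

\subsection{Computing the sharp bounds}

Problem \eqref{eq:V} is an optimization over mixtures of product measures. For a general relation, even minimizing $c(P,P)$ over a single $P$ amounts to finding a maximum independent set \citep{MS}. The ordering of the ranks makes the present problem tractable.

Fix a type and a sign, and suppose that both potential outcomes have finite support. Partition $(0,1)$ into finitely many intervals on which both quantile functions are constant. Number those in $G$ from left to right as cells $1,\dots,n$, and let $\mu_i$ be their lengths, normalized to sum to one. Whether two ranks are related depends only on their cells. Let $s(i)$ be the first cell after $i$ that is not related to $i$, with $s(i)=n+1$ if there is none.

For a positive integer $m$, form a network with nodes $(i,t)$, where $1\le i\le n+1$ and $0\le t\le m$. For $i\le n$ it has two kinds of arcs:
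\begin{itemize}
\item[-] an arc $(i,t)\to(i+1,t)$ with cost zero;
\item[-] for each $1\le b\le m-t$, an arc $(i,t)\to(s(i),t+b)$ with cost $(b/m)^2$, which deposits mass $b/m$ in cell $i$ per unit of flow.
\end{itemize}
Let $V_m$ be the least cost of a unit flow from $(1,0)$ to $(n+1,m)$ that deposits total mass $\mu_i$ in each cell $i$. This is a linear program with $O(nm^2)$ variables.

\begin{theorem}\label{thm:lp}
With finitely supported outcomes, $V$ is the infimum of $\E\sum_iP_i^2$ over random probability vectors $P$ with mean $\mu$ whose support consists of mutually unrelated cells. Moreover,
\[
V\le V_m\le V+1/m .
\]
Hence these linear programs determine $L^+$ and $L^-$ to within $1/(2m)$.
\end{theorem}

\begin{proof} See Appendix \ref{app:lp}. \end{proof}

Other outcomes can be rounded. The proofs of Theorems \ref{thm:sharp} and \ref{thm:lp} use only the monotonicity of the quantile functions, and they allow $Q_1$ to equal $-\infty$ and $Q_0$ to equal $+\infty$. Round $Y(1)$ down and $Y(0)$ up to a finite grid of mesh $w$ spanning $[-B,B]$, augmented by $\pm\infty$. Comparing the events under each coupling of the ranks shows that the resulting bound $\tilde L^+$ satisfies
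\[
L^+(\delta+2w)-\sum_{d=0,1}\Pr\{|Y(d)|>B\}\le\tilde L^+(\delta)\le L^+(\delta).
\]
So $\tilde L^+$ is always valid. As $w\to0$ and $B\to\infty$, it converges at every continuity point of the monotone function $L^+(\cdot)$. The bound $L^-$ is treated by rounding in the opposite directions.

\subsection{Inference}

If $\gamma_k^+=1$ for all $k$ is maintained, no new estimator is needed. A lower confidence limit $\ell$ for the conditional independence estimand $\theta_\circ^+$ gives the lower confidence limit $\frac12+\beta(\ell-\frac12)$ for $\theta^+$.

When $K=1$, finite-sample inference is possible without a sign restriction. Let arm $d$ have $n_d$ observations and empirical quantile function $\hat Q_d$, and put $e_d=\sqrt{\log(4/\alpha)/(2n_d)}$. The inequality $\Pr\{\sup|\hat F_d-F_d|>e_d\}\le2\exp(-2n_de_d^2)$ of \citet{Massart} shows that, with probability at least $1-\alpha$,
\[
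\hat Q_1(r-e_1)\le Q_1(r)\quad\text{and}\quad \hat Q_0(r+e_0)\ge Q_0(r)\qquad\text{for all }r,
\]
where $\hat Q_d=-\infty$ on $(-\infty,0]$ and $+\infty$ on $(1,\infty)$. Applying Theorem \ref{thm:lp} to these two step functions, with $V_m-1/m$ in place of $V$, gives a lower confidence bound for $\theta^+$ that is valid simultaneously in $\delta$.

\section{Numerical illustration}\label{sec:num}

Let $K=1$, let $Y(0)$ be uniform on $(0,1)$ and let $Y(1)$ be uniform on $(h,1+h)$. Table \ref{tab} reports lower bounds on the share of winners. All entries are evaluations of closed forms. The row for \citet{FL21} integrates their conditional bound over $Y(0)$. The exchangeable bound is attained by $R(1)=R(0)+\frac12\bmod1$.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|ccc}
\hline
restriction on the ranks & formula & $h=\frac1{10}$ & $h=\frac15$ & $h=\frac13$\\
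\hline\hline
none & $h$ & 0.100 & 0.200 & 0.333\\
stochastically increasing & $h(1-\log h)$ & 0.330 & 0.522 & 0.700\\
exchangeable & $1/2$ & 0.500 & 0.500 & 0.500\\
conditionally i.i.d.\ (Theorem \ref{thm:shift}) & $(1+h)/2$ & 0.550 & 0.600 & 0.667\\
\hline
independent (point value) & $\frac12+h-\frac{h^2}2$ & 0.595 & 0.680 & 0.778\\
\hline
\end{tabular}
\caption{Lower bounds on $\Pr\{Y(1)>Y(0)\}$ for a uniform shift.}\label{tab}
\end{table}

Exchangeability does not respond to the size of the effect in this range, whereas conditional independence does. The comparison with stochastic increasingness goes both ways. In the last column, let $S$ be uniform on $(0,\frac13)$ and let $\varepsilon^1,\varepsilon^0$ be uniform on $\{0,\frac13,\frac23\}$, all independent. Set $Y(d)=d/3+S+\varepsilon^d$. Both outcomes increase in $S$ and are independent given $S$, yet the share of winners is $2/3$, below the bound of \citet{FL21}. A common latent rank therefore does not justify that bound.

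For normal outcomes shifted by half a standard deviation, the Makarov bound is $0.197$, the sharp bound under Assumption \ref{ass:iid} is $0.571$, and independence gives $0.638$.

\section{Conclusion}

Proxies cannot show that a latent type exhausts the dependence between potential outcomes. If what is left out acts symmetrically on the two ranks, the distribution of treatment effect is still confined to a computable interval of length at most one half. When all QTEs are positive, at least half of the estimated margin of winners remains.

The symmetry cannot be tested, although Remark 2 bounds the effect of relaxing it. Two questions are left open. One is inference on the sharp bounds when types are latent and QTEs change sign. The other is the sharp set, for given marginals, when $S$ has exactly $J$ values; Theorem \ref{thm:half} gives only the optimal constant in that case.

\appendix
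\section{Proofs}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Fix a type and drop its index. Let $P$ be the common conditional law of the ranks given $S$, so that $\E P$ is uniform on $(0,1)$. Let $E^+=\{(r_1,r_0):Q_1(r_1)-Q_0(r_0)>\delta\}$, let $E^-$ be its complement, and let $c^\pm$ be the form associated with $\sim^\pm$. For $r\le r'$,
\[
\one_{E^+}(r,r')=\one\{r\sim^+r'\},\qquad \one_{E^+}(r',r)=1-\one\{r\sim^-r'\}.
\]
Since $P\otimes P$ is symmetric,
\begin{equation}\label{eq:sym}
(P\otimes P)(E^\pm)=\tfrac12\big\{1+c^\pm(P,P)-c^\mp(P,P)\big\}.
\end{equation}
This is symmetric in the two signs, so I treat $+$ only.

\textit{Validity.} Assume $\gamma^+>0$, since otherwise the bound is zero. Let $a=P(G^+)$. When $a>0$, let $\bar P=P(\cdot\mid G^+)$ and $\bar c=c^+(\bar P,\bar P)\in[0,1]$; set $\bar c=0$ otherwise. Then $c^+(P,P)=a^2\bar c$ and $c^-(P,P)\le(1-a)^2$. By \eqref{eq:sym},
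\[
2(P\otimes P)(E^+)\ge2a-a^2+a^2\bar c=a(1+\bar c)+a(1-a)(1-\bar c)\ge a(1+\bar c).
\]
Reweight the law of $S$ by $a/\gamma^+$, which has mean one, and write $\tilde\E$ for the new expectation. Then $\tilde\E\bar P$ is uniform on $G^+$, and
\begin{equation}\label{eq:tilt}
\E(P\otimes P)(E^+)\ge\frac{\gamma^+}{2}\Big(1+\tilde\E\,c^+(\bar P,\bar P)\Big)\ge\frac{\gamma^+}2(1+V^+).
\end{equation}
Averaging over types gives $\theta^+\ge L^+$.

\textit{Sharpness.} With probability $\gamma^+$, draw $P$ from a random measure on $G^+$ that is within $\epsilon$ of optimal in \eqref{eq:V}. With probability $\gamma^-$, let $P$ be a point mass at a uniform draw from $G^-$. Then $\E P$ is uniform. By \eqref{eq:sym}, the first branch contributes $(1+c^+(P,P))/2$ and the second contributes zero. The total is at most $\gamma^+(1+V^++\epsilon)/2$.

Do this for every type, put $S=P$, draw the two ranks independently from $P$, and take $(S,R(1),R(0))$ independent of $(D,X,Z)$ given $U$. Both assumptions hold, and by \eqref{eq:obs} the law of the data is unchanged. Thus $L^+$ is the infimum of $\theta^+$, and likewise $L^-$ is the infimum of $\theta^-$.

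A mixture of two such models is again such a model, once the mixing coin is included in $S$. So the identified set is convex. Its length is $1-L^+-L^-\le1/2$. \qed

\subsection{Proof of Lemma \ref{lem:cs}}\label{app:cs}

Call a Borel set a \emph{clique} if any two of its points are related. Let $N(r)=\{r':r'\sim r\}$. For $\epsilon>0$, put $n_P(r)=P(N(r))+\epsilon$. If $C$ is a clique, then $n_P\ge P(C)+\epsilon$ on $C$. Therefore
\begin{equation}\label{eq:cw}
\int_C\frac{dP}{n_P}\le1,\qquad\text{and also}\qquad\int n_P\,dP=c(P,P)+\epsilon .
\end{equation}
By the definition of a proximity relation, $N(r)\cap(-\infty,r]$ and $N(r)\cap[r,\infty)$ are cliques. Hence $\int_{N(r)}dP/n_P\le2$ for all $r$ and $P$. The Cauchy--Schwarz inequality gives
\begin{align*}
c(P,P')^2&\le\iint_{r\sim r'}\frac{n_P(r)}{n_{P'}(r')}\,dP(r)\,dP'(r')\cdot\iint_{r\sim r'}\frac{n_{P'}(r')}{n_P(r)}\,dP(r)\,dP'(r')\\
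&\le2\big(c(P,P)+\epsilon\big)\cdot2\big(c(P',P')+\epsilon\big).
\end{align*}
Let $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:half}}\label{app:half}

I first show that any random probability measure $P$ with mean $\mu$ satisfies
\begin{equation}\label{eq:beta}
\E\,c(P,P)\ge\beta\,c(\mu,\mu),
\end{equation}
with $\beta=1/2$ in general and $\beta=J/(2J-1)$ if $P$ takes at most $J$ values. Let $P'$ be an independent copy of $P$. By Lemma \ref{lem:cs} and Jensen's inequality,
\[
c(\mu,\mu)=\E\,c(P,P')\le2\Big(\E\sqrt{c(P,P)}\Big)^2\le2\,\E\,c(P,P).
\]
If $P$ equals $P^j$ with probability $\pi_j$, $j\le J$, put $x_j=\pi_j\sqrt{c(P^j,P^j)}$. Applying the lemma only to distinct indices,
\[
c(\mu,\mu)\le\sum_jx_j^2+2\sum_{j\ne j'}x_jx_{j'}=2\Big(\sum_jx_j\Big)^2-\sum_jx_j^2\le\Big(2-\frac1J\Big)\Big(\sum_jx_j\Big)^2 .
\]
Since $(\sum_jx_j)^2\le\E\,c(P,P)$, this proves \eqref{eq:beta}.

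\textit{Part a.} Apply \eqref{eq:beta} to $\bar P$ in the first inequality of \eqref{eq:tilt}. Reweighting does not add values, and the uniform law $\mu$ on $G^\pm$ has $c^\pm(\mu,\mu)=2A^\pm/(\gamma^\pm)^2$.

\textit{Part b.} If $\gamma_k^\pm=1$, then $A_k^\mp=0$. Combine part a with \eqref{eq:circ}.

\textit{Part c.} The probability equals $\big(\theta^+(\delta_1)-\frac12\big)+\big(\theta^-(\delta_2)-\frac12\big)$, and part b applies to each term.

\textit{Part d.} Let $S$ be uniform on $\{1,\dots,J\}$ and let $\varepsilon^1,\varepsilon^0$ be uniform on $\{0,J,\dots,(m-1)J\}$, all independent. Set $\delta=0$ and
\[
Y(d)=d\big(J-\tfrac12\big)+S+\varepsilon^d .
\]
All QTEs equal $J-\frac12>0$. A unit wins exactly when $\varepsilon^1\ge\varepsilon^0$, so $\theta^+-\frac12=\frac1{2m}$. The variable $S+\varepsilon^d$ is uniform on $\{1,\dots,n\}$ with $n=Jm$. The number of pairs $(i,j)$ in this range with $|i-j|\le J-1$ is $(2J-1)n-J(J-1)$. Hence
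\[
\theta_\circ^+-\tfrac12=\frac{(2J-1)n-J(J-1)}{2n^2},\qquad \frac{\theta^+-\frac12}{\theta_\circ^+-\frac12}\to\frac J{2J-1}\quad\text{as }m\to\infty .
\]
Letting $J\to\infty$ covers unrestricted $S$. Negating both outcomes covers the other sign. \qed

\subsection{Proof of Theorem \ref{thm:small}}\label{app:small}

Here $\gamma^+=1$, $\psi\ge0$ and $A^+=\eta\int\psi+o(\eta)$. The expansion of $\theta_\circ^+$ follows from \eqref{eq:circ}, and the lower bound on $L^+$ from Theorem \ref{thm:half}.b.

For the upper bound, fix $\epsilon>0$. Put $t_0=0$ and $t_j=\min\{1,\,t_{j-1}+\eta(\psi(t_{j-1})+\epsilon)\}$, stopping at the first $n$ with $t_n=1$. Let $\ell_j=t_j-t_{j-1}$. Draw $S$ uniformly from $(0,1)$, and let $P$ put mass $\ell_j$ on $r_j=t_{j-1}+S\ell_j$. Then $\E P$ is uniform and $P$ is stochastically increasing in $S$.

For small $\eta$, the uniform continuity of $\psi$ gives, for all $S$ and all $j\le n-2$,
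\[
r_{j+1}-r_j\ge\min\{\ell_j,\ell_{j+1}\}\ge\eta\big(\psi(r_{j+1})+\epsilon/2\big)\ge r_{j+1}-g_\eta(r_{j+1}).
\]
Thus $r_j\le g_\eta(r_{j+1})$, so $r_j$ is not related to $r_{j+1}$ or to any later atom. Only the last two atoms can be related to each other, and
\[
c^+(P,P)\le\sum_j\ell_j^2+2\ell_{n-1}\ell_n\le\eta\sum_j\ell_j\big(\psi(t_{j-1})+\epsilon\big)+O(\eta^2)=\eta\Big(\int\psi+\epsilon\Big)+o(\eta).
\]
Use \eqref{eq:sym} and let $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:shift}}\label{app:shift}

All QTEs equal $\tau>\delta$, so $\gamma^+=1$. Change variables to $y=Q_0(r)$. Then $\mu$ has density $f$, and $y\sim y'$ means $|y-y'|<h$. A log-concave density is bounded and has exponentially decaying tails, so $b_1$ and $b_2$ are finite.

\textit{Upper bound.} Draw $S$ from the density $b_1$ on $[0,h)$. Given $S=u$, let $P$ put mass $f(u+jh)/b_1(u)$ on $u+jh$. Then $\E P=\mu$. Distinct atoms are unrelated, so $c(P,P)=b_2(u)/b_1(u)^2$. Integrating against $b_1$ gives the right side of \eqref{eq:bracket}.

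\textit{Lower bound.} Extend $b_2$ periodically. On $\{b_2>0\}$, define
\[
\Psi(y)=\frac{\sum_{j\le0}f(y+jh)^2}{b_2(y)}\in[0,1].
\]
For $y<y'$ and $i\le0<j$, log-concavity gives
\[
f(y+ih)f(y'+jh)\le f(y'+ih)f(y+jh).
\]
Squaring and summing over $i\le0<j$ shows that $\Psi(y)\le\Psi(y')$. Extend $\Psi$ to a nondecreasing function from $\mathbb R$ to $[0,1]$, and let $\nu$ be its Stieltjes measure, which has mass at most one. Put $\omega(y)=\nu((y-h,y])$. Outside a countable subset of $\{b_2>0\}$,
\[
\omega(y)=\Psi(y)-\Psi(y-h)=f(y)^2/b_2(y).
\]
Each interval $[t,t+h)$ is a clique. So, for any $P$, \eqref{eq:cw} gives
\[
\int\frac{\omega}{n_P}\,dP=\int\left(\int_{[t,t+h)}\frac{dP}{n_P}\right)d\nu(t)\le1 .
\]
By the Cauchy--Schwarz inequality, $\big(\int\sqrt\omega\,dP\big)^2\le\int n_P\,dP=c(P,P)+\epsilon$. Let $\epsilon\to0$. If $\E P=\mu$, Jensen's inequality yields
\[
\E\,c(P,P)\ge\left(\int\sqrt{\omega}\,f\right)^2=\left(\int_{\{b_2>0\}}\frac{f^2}{\sqrt{b_2}}\right)^2=\left(\int_0^h\sqrt{b_2}\right)^2 .
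\]

\textit{Special cases.} For the exponential density, $b_1(u)=e^{-u}/(1-e^{-h})$ and $b_2(u)=e^{-2u}/(1-e^{-2h})$ on $(0,h)$. Both sides of \eqref{eq:bracket} equal $(1-e^{-h})/(1+e^{-h})$. For the uniform density, $b_1=b_2=1/h$ almost everywhere, and both sides equal $h$.

For the normal density, Poisson summation gives $b_1=(1+\xi_1)/h$ and $b_2=(1+\xi_2)/(2\sqrt\pi h)$, where
\[
\xi_1(u)=2\sum_{j\ge1}e^{-2\pi^2j^2/h^2}\cos\frac{2\pi ju}h,\qquad \xi_2(u)=2\sum_{j\ge1}e^{-\pi^2j^2/h^2}\cos\frac{2\pi ju}h .
\]
Both have mean zero on $[0,h]$. For $h\le1$, $|\xi_1|\le5.4\times10^{-9}$ and $|\xi_2|\le1.04\times10^{-4}$. Since $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$, the left side of \eqref{eq:bracket} is at least $\frac h{2\sqrt\pi}(1-1.1\times10^{-8})$. The right side is at most $\frac h{2\sqrt\pi}(1-5.4\times10^{-9})^{-1}$. Part c follows. \qed

\subsection{Proof of Theorem \ref{thm:lp}}\label{app:lp}

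A random measure on $G$ induces a random vector of cell probabilities with the same value of $c$. Conversely, such a vector can be spread uniformly within cells. So it suffices to consider probability vectors.

Suppose that $P$ charges two related cells $i\ne j$, and let $v$ be the difference of the two unit vectors. Then $c(v,v)=1+1-2=0$, so $x\mapsto c(P+xv,P+xv)$ is affine. Write $P$ as a convex combination of $P+P_jv$ and $P-P_iv$, and replace it by the corresponding lottery. This preserves $\E P$ and $\E\,c(P,P)$, and it reduces the size of the support. After at most $n-1$ rounds the support consists of mutually unrelated cells, and then $c(P,P)=\sum_iP_i^2$. This proves the first claim.

By the proximity property, a cell $j>i$ is unrelated to $i$ exactly when $j\ge s(i)$. Paths from $(1,0)$ to $(n+1,m)$ therefore correspond to probability vectors with mutually unrelated support and entries in $m^{-1}\mathbb Z$. The cost of a path is $\sum_iP_i^2$. The network is acyclic, so every unit flow is a mixture of paths, and $V\le V_m$.

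Conversely, take $P$ with mutually unrelated support, and let $H_i=\sum_{j\le i}P_j$. With $W$ uniform on $[0,1)$ and independent of $P$, set
\[
\tilde P_i=\big(\lfloor mH_i+W\rfloor-\lfloor mH_{i-1}+W\rfloor\big)/m .
\]
This is a probability vector with entries in $m^{-1}\mathbb Z$, supported within the support of $P$. Given $P$, the integer $m\tilde P_i$ has mean $mP_i$ and equals $\lfloor mP_i\rfloor$ or $\lceil mP_i\rceil$, so its variance is at most $mP_i$. Hence $\E\tilde P=\mu$ and
\[
\E\sum_i\tilde P_i^2\le\E\sum_iP_i^2+\frac1m .
\]
The law of $\tilde P$ defines a feasible flow, so $V_m\le V+1/m$. The last claim follows from $\sum_kp_k\gamma_k^\pm\le1$. \qed

\end{document}
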